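# RATE OF STRONG CONSISTENCY OF THE FEJÉR DENSITY ESTIMATORS WHEN THE DATA CHOOSE THE NUMBER OF HARMONICS

Claude

*Autonomous unpublished manuscript*

Winter obtained an almost sure rate of essentially $N^{-1/3}\log N$ for two Fejér-kernel estimators, at a point $x$ where the density is Lipschitz. We let the number of harmonics depend on the sample and on $x$, subject to a ceiling $R_NN^{1/3}(\log N)^{2/3}$ with $R_N\uparrow\infty$. If $\sum N^{-1}R_N^{-1/4}\log^2R_N$ converges, an explicit rule based on a pilot estimate gives the same estimators the rate $(\log\log N/N)^{1/3}$ for every such density. If the series diverges, there is a Lipschitz density for which no choice under the ceiling attains even $(\log N/N)^{1/3}$. The critical ceiling is thus about $N^{1/3}(\log N)^{14/3}$. For logarithmic exponents in $[2/3,14/3)$ we find the exact best rate and constant, under a nondegeneracy condition. If the density has bounded variation and is positive and Hölder of order $q>1$ near $x$, the ceiling $N^{1/3}(\log N)^{4+\delta}$, $\delta>0$, permits the rate $(\log\log N/N)^{q/(2q+1)}$, and $\delta=0$ does not suffice in general.

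*Key words and phrases.* Fejér sums, almost sure rate, data-driven smoothing, saturation, integrated Brownian motion.

## 1. Introduction

Our subject is the almost sure accuracy, at a given point, of density estimators built from Fejér sums. Winter [18] proved that, at a Lipschitz point and with $\nu\sim cN^{1/3}$ harmonics, the error is a.s. $o(\rho_NN^{-1/3})$ whenever $\rho_N/\log N\to\infty$. Laws of the iterated logarithm for nonrandom smoothing parameters were later found by Hall [7], for kernel and series estimators; see also [3] and [1]. For a compactly supported kernel they yield the rate $(\log\log N/N)^{1/3}$.

The Fejér kernel does worse. At a corner of the density its bias has order $\nu^{-1}\log\nu$, and balancing this against the iterated logarithm gives only $(\log N\log\log N/N)^{1/3}$. Even for very smooth densities the bias generally has order $\nu^{-1}$, so the rate saturates near $N^{-1/3}$. The recent study [9] obtains the corresponding mean integrated squared error and proposes plug-in choices of $\nu$.

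We show that a random $\nu$ can pass both barriers, and we determine how large it must be allowed to be. As a function of $\nu$, the rescaled sampling error behaves like integrated Brownian motion. It therefore cancels the bias at some $\nu$, unless it keeps to one side for a long time.

Related ideas appear in [8] and [15], which use bandwidths at which the bias itself vanishes; here it need never vanish. The great power of local bandwidths chosen with knowledge of the density is a theme of [4]. Our rule locates the cancellation by means of a pilot estimate, whose rate it inherits. We do not claim that it outperforms the pilot, or that one $\nu$ serves all $x$.

The rule is defined below. Section 2 treats the bias and the Gaussian approximation, and Section 3 proves three lemmas on integrated Brownian motion. The main results are in Section 4, and Section 5 carries them over to Winter's second estimator.

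Let $X_1,X_2,\dots$ be i.i.d. with density $f$. Until Section 5, $f$ is carried by $\mathbf T=[-\pi,\pi)$, regarded as a circle. We always assume that, for some $M$,

$$|f(y)-f(x)|\le M|y-x|\quad\text{for all }y\text{ near }x.\tag{1.1}$$

This follows from the hypothesis of [18]. The letters $c,C$ denote positive constants that may change from line to line. The estimator with $\nu$ harmonics is

$$\tilde f_{N,\nu}(x)=\frac1N\sum_{i=1}^NK_\nu(x-X_i),\qquad K_\nu(y)=\frac{\sin^2((\nu+1)y/2)}{2\pi(\nu+1)\sin^2(y/2)}.$$

A parameter $\theta\in\{0,1\}$ lets us treat Lipschitz densities ($\theta=1$) and smoother ones ($\theta=0$) together. Put

$$\bar\nu_N=R_NN^{1/3}(\log N)^{2\theta/3},\qquad \varepsilon_N=N^{-1/3}(\log N)^{\theta/3},$$

$$\Delta_N=\min_{0\le\nu\le\bar\nu_N}|\tilde f_{N,\nu}(x)-f(x)|.$$

No choice of $\nu\le\bar\nu_N$, even one using $f$, has error smaller than $\Delta_N$. The decisive condition will be

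$$\sum_N\frac{\log^2R_N}{NR_N^{1/4}}<\infty.\tag{1.2}$$

For $R_N=(\log N)^4(\log\log N)^d$, it holds exactly when $d>12$.

Given a pilot estimate $T_N$, let $\hat\nu_N$ be the least minimizer of $|\tilde f_{N,\nu}(x)-T_N|$ over $0\le\nu\le\bar\nu_N$. Then

$$|\tilde f_{N,\hat\nu_N}(x)-f(x)|\le\Delta_N+2|T_N-f(x)|.\tag{1.3}$$

A standard pilot will do. Let $q\ge1$. We call $f$ *Hölder of order $q$* if it has a $j$th derivative, $j<q\le j+1$, satisfying a Hölder condition of exponent $q-j$. Take a bounded $\Gamma$ supported by $[-1,1]$, with integral one and vanishing moments of orders $1\le i<q$. The *pilot of order $q$* is

$$T_N=\frac1{Nh}\sum_{i=1}^N\Gamma\Big(\frac{X_i-x}h\Big),\qquad h=(2^{-m}\log m)^{1/(2q+1)},\quad 2^m\le N<2^{m+1}.$$

Suppose $f$ is Hölder of order $q$ near $x$; for $q=1$, (1.1) is enough. Then the bias is $O(h^q)$. By the maximal form of Bernstein's inequality, for large $C$ the probability that $|T_N-\mathbf ET_N|>Ch^q$ somewhere in the $m$th block is $O(m^{-2})$. Hence

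$$T_N-f(x)=O\big((\log\log N/N)^{q/(2q+1)}\big)\quad\text{a.s.}\tag{1.4}$$

## 2. Bias and Gaussian approximation

Rotate the circle so that $x=0$. Write $b=f(0)$, $\sigma=(b/\pi)^{1/2}$ and, for $k\ge1$,

$$e_N(k)=\tilde f_{N,k-1}(0)-b,\qquad \beta_k=k\,\mathbf Ee_N(k),\qquad B_\theta=\limsup_k\frac{|\beta_k|}{(\log k)^\theta}.$$

Let $G_k(y)=kK_{k-1}(y)=(1-\cos ky)/(4\pi\sin^2(y/2))$ on $\mathbf T$, and $G_k=0$ elsewhere. Then

$$\beta_k=\int_0^\pi G_k(y)\,[f(y)+f(-y)-2b]\,dy.$$

For small fixed $\delta$ we have $\int_0^\delta yG_k(y)\,dy=\pi^{-1}\log k+O(1)$. Thus (1.1) gives $B_1\le2M/\pi$. If the one-sided derivatives exist, then $\beta_k/\log k\to(f'(0+)-f'(0-))/\pi$. If $f$ is Hölder of order $q>1$ near $0$, then $\beta_k$ converges by the Riemann–Lebesgue lemma, so $B_0<\infty$.

We say that $f$ has *bias of exact order $\theta$* if no $\beta_k$ vanishes and $\beta_k/(\log k)^\theta$ has a finite nonzero limit. Examples for $\theta=1$ and $\theta=0$, respectively, are

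$$f_1(y)=\frac{\pi+|y|}{3\pi^2},\qquad f_0(y)=\frac{2-\cos y}{4\pi}.\tag{2.1}$$

Since $G_{k+1}-G_k$ is the Dirichlet kernel $D_k$,

$$\beta_{k+1}-\beta_k=\frac1{2\pi}\int_{\mathbf T}\frac{f(y)-b}{\sin(y/2)}\sin\big((k+\tfrac12)y\big)\,dy\to0.\tag{2.2}$$

Suppose $f$ has bounded variation and is Hölder of order $q>1$ near $0$. The quotient in (2.2) then has derivative $O(|y|^{\min(q,2)-2})$ near $0$, and so has bounded variation. In that case $\beta_{k+1}-\beta_k=O(1/k)$.

For a Brownian sheet $W$, put $J(s,t)=\int_0^tW(s,u)\,du$. This field has covariance $\min(s,s')\int_0^\infty(t-u)_+(t'-u)_+\,du$.

**(2.3) LEMMA.** *On a suitable probability space the following hold a.s. Uniformly for $1\le k\le N^{1/2}$,*

(a) $e_N(k)=\beta_k/k+O\big((k/N)^{1/2}\log N\big)$,

(b) $|e_N(k+1)-e_N(k)|\le|\beta_{k+1}-\beta_k|/k+O\big((k^{-2}+(Nk)^{-1/2})\log N\big)$.

*Uniformly for real $t\in[N^{1/4},N^{1/2}]$,*

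(c) $e_N(\lfloor t\rfloor)=t^{-1}\big(\beta_{\lfloor t\rfloor}+\sigma J(N,t)/N\big)+O(N^{-1/2}\log^2N)$.

PROOF. The variable $K_{k-1}(X_1)$ is bounded by $k$ and has second moment $O(k)$. The function $K_k-K_{k-1}=(D_k-K_{k-1})/(k+1)$ is $O(\min(1,1/(k|y|)))$ on $\mathbf T$, so its second moment is $O(1/k)$. Its mean is

$$\frac{\beta_{k+1}-\beta_k}{k+1}-\frac{\beta_k}{k(k+1)}.$$

Bernstein's inequality and the Borel–Cantelli lemma now give (a) and (b).

Let $F$ and $F_N$ be the true and empirical distribution functions. By the theorem of Komlós, Major and Tusnády [11], we may assume that there is a Brownian sheet $W_0$ with

$$\sup_y\big|N(F_N(y)-F(y))-W_0(N,F(y))+F(y)W_0(N,1)\big|=O(\log^2N)\quad\text{a.s.}$$

Enlarging the space, write $W_0(s,F(y))=Z_s(\sqrt f\,1_{(-\infty,y]})$. Here $Z_s(\phi)$, $\phi\in L_2(\mathbf R)$, is centered Gaussian with covariance $\min(s,s')\int\phi\phi'$. On $\mathbf T$, $G_k$ is a nonnegative trigonometric polynomial of degree less than $k$ and integral $k$, so its total variation is $O(k^2)$. Integration by parts gives

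$$\sum_{i\le N}\big(G_k(X_i)-\mathbf EG_k(X_1)\big)=Z_N(G_k\sqrt f)-Z_N(\sqrt f)\,\mathbf EG_k(X_1)+O(k^2\log^2N).$$

Put $H_t(y)=(1-\cos ty)/(\pi y^2)$ on $\mathbf R$. We have

$$\|G_k-H_k\|_2=O(1),\qquad \int G_k^2(\sqrt f-\sqrt b)^2\le\int G_k^2|f-b|=O(k^2),\qquad \mathbf EG_k(X_1)=O(k).$$

The Gaussian part of the preceding expansion therefore differs from $\sqrt b\,Z_N(H_k)$ by a centered normal variable of variance $O(Nk^2)$. This difference is a.s. $O(kN^{1/2}\log N)$, uniformly in $k\le N$.

The Fourier transform of $H_t$ is $(t-|u|)_+$. By Plancherel's theorem we may take $J(s,t)=\sqrt\pi Z_s(H_t)$. Division by $Nk$ proves (c) for integer $t$. For other $t$, use $\beta_k=O(\log k)$ and the a.s. bound $\sup_{u\le k}|W(N,u)|=O((Nk)^{1/2}\log N)$, which is uniform in $1\le k\le N$. ∎

## 3. Integrated Brownian motion

Let $w$ be standard Brownian motion and $I(t)=\int_0^tw(u)\,du$. For a continuous function $g$ of $t$ on a compact set $D$, put

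$$p(g;D)=\mathbf P[I\ge g\text{ on }D].$$

We rely on the following estimate of Sinai [16]; see also Goldman [6]:

$$cR^{-1/4}\le p(-1;[0,R])\le CR^{-1/4},\qquad R\ge1.\tag{3.1}$$

We also use four standard facts about Gaussian measures. Two jointly Gaussian copies of $I$ are called *$\rho$-correlated* if their cross-covariance is $\rho$ times the covariance of $I$.

- Events of the form $[I\ge g\text{ on }D]$ are positively correlated, since $I$ has nonnegative covariance (Slepian [17]).
- The functional $g\mapsto\log p(g;D)$ is concave (Prékopa [14]).
- If $Y$ is an $L$-Lipschitz functional of $w$ in the Cameron–Martin norm, then $\mathbf Ee^{-\eta Y}\le\exp(-\eta\mathbf EY+C\eta^2L^2)$; see [2].
- If $A$ and $A'$ are determined respectively by two $\rho$-correlated copies, $\rho\ge0$, then $\mathbf P(A\cap A')\le(\mathbf PA\cdot\mathbf PA')^{1/(1+\rho)}$ (Nelson [13]).

Scaling and Slepian's inequality give, for real $u$,

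$$p(ut^{3/2};[1,R])\ge p(ut^{3/2};[1,e])^{1+\log R}.\tag{3.2}$$

For $u\ge1$ we have $p(ut^{3/2};[1,e])\ge e^{-Cu^2}$, because on $[0,e]$ the process $I$ is the sum of $w(e)t^2/(2e)$ and an independent continuous process.

**(3.3) LEMMA.** *Let $g_z(t)=z(3t-1)$. For $R\ge1$, $z\ge1$ and $\delta>0$,*

(a) $p(-zt;[1,R])\le C_zR^{-1/4}$,

(b) $ce^{-6z^2-12z}R^{-1/4}\le p(g_z;[0,R])\le p(g_z;[1,R])\le C_\delta e^{-(6-\delta)z^2}R^{-1/4}$.

PROOF. Write $I(1+t)=I(1)+tw(1)+I^*(t)$, where $I^*$ is a copy of $I$ independent of $w|_{[0,1]}$. With positive probability, $I\ge-1$ on $[0,1]$, $I(1)\ge0$ and $w(1)\ge1$. Hence (3.1) implies $p(-1-t;[0,S])\le C(1+S)^{-1/4}$ for $S\ge0$. Rescaling time by $y^2$, we obtain

$$p(-y(1+t);[0,R-1])\le Cy^{1/2}R^{-1/4},\qquad y\ge1.$$

Consequently

$$\mathbf P\big[I\ge-zt\text{ on }[1,R]\ \big|\ w|_{[0,1]}\big]\le C(z+|I(1)|+|w(1)|)^{1/2}R^{-1/4}.$$

Taking expectations proves (a). For the upper bound in (b), integrate the case $z=1$ of this inequality over the event $[I(1)\ge2z]$. That event has probability at most $e^{-6z^2}$, and Hölder's inequality applies.

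For the lower bound, let $h(t)=g_z(t)+z(1-t)_+^3$. Then $h(0)=h'(0)=0$ and $h''(t)=6z(1-t)_+$. The Cameron–Martin formula gives

$$p(g_z;[0,R])=\mathbf E\big[e^{-6zI(1)-6z^2};\ I\ge-z(1-t)_+^3\text{ on }[0,R]\big].$$

With positive probability, $I\ge-(1-t)^3$ on $[0,1]$, $1\le I(1)\le2$ and $w(1)\ge0$. Restrict the expectation to the intersection of this event with $[I^*\ge-1\text{ on }[0,R]]$, and use (3.1). ∎

The next lemma accounts for variation of the sample size. It is a capacity estimate on Wiener space in the sense of [5], and its proof uses the forward–backward martingale device of Lyons and Zheng [12].

**(3.4) LEMMA.** *Let $R\ge1$ and $u\ge1$, and let $g$ be continuous with $g(t)\le(u-1)t^{3/2}$ on $[1,R]$. Then*

$$\mathbf P\big[\text{for some }s\in[1,2],\ s^{-1/2}J(s,\cdot)\ge g\text{ on }[1,R]\big]\le Cu^4(1+\log R)^2\,p(g;[1,R]).$$

PROOF. Put $\Lambda=u^2(1+\log R)$. The function $y\mapsto\log p(g-yt^{3/2};[1,R])$ is concave and nonpositive. By (3.2), it is at least $-C\Lambda$ at $y=-1$. Therefore

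$$p(g-t^{3/2}/\Lambda;[1,R])\le Cp(g;[1,R]).\tag{3.5}$$

Let $D\subset[1,R]$ be finite. Represent $(I(t))_{t\in D}$ as a linear function of a standard normal vector $\xi$. The vector $(e^{-v}J(e^{2v},t))_{t\in D}$ is the same function of a stationary Ornstein–Uhlenbeck process $U_v$.

For smooth $\phi$ with bounded derivatives, apply Itô's formula to $U$ and to its time reversal, and subtract. This gives

$$2\big(\phi(U_v)-\phi(U_0)\big)=\mathcal M_v-(\mathcal M^*_1-\mathcal M^*_{1-v}),\qquad 0\le v\le1,$$

where $\mathcal M$ and $\mathcal M^*$ are martingales with terminal variance $2\mathbf E|\nabla\phi(\xi)|^2$. By Doob's inequality,

$$\mathbf E\sup_{0\le v\le1}\phi(U_v)^2\le C\,\mathbf E\big(\phi(\xi)^2+|\nabla\phi(\xi)|^2\big).$$

Mollification extends this to bounded Lipschitz $\phi$.

Take $\Phi=\max_{t\in D}t^{-3/2}(g(t)-I(t))$, which is a 1-Lipschitz function of $\xi$, and $\phi=\min(1,(1-\Lambda\Phi)_+)$. Then $\phi=1$ where $I\ge g$ on $D$, and $\phi=0$ where $\Phi>1/\Lambda$. The probability in the lemma is thus at most $C\Lambda^2p(g-t^{3/2}/\Lambda;D)$. Let $D$ increase to a dense set and apply (3.5). ∎

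The last lemma will show that the factor $\log^2R$ cannot be removed.

**(3.6) LEMMA.** *Let $I_1,I_2$ be $\rho$-correlated copies of $I$, with $0\le\rho\le1$. For all $R$ larger than an absolute constant,*

$$\mathbf P[I_1\ge0\text{ and }I_2\ge0\text{ on }[1,R]]\le CR^{-1/4}\exp\big(-c\sqrt{1-\rho}\,\log R\big).$$

PROOF. Put $V(t)=t^{-3/2}I(t)$, and let $\Psi(v)=\log\mathbf P[V\ge v\text{ on }[1,R]]$ for $v\in C[1,R]$. This functional is concave, and it is bounded on bounded sets by (3.2). It therefore has a supporting hyperplane at $0$: for some finite signed measure $\mu$,

$$\Psi(v)\le\Psi(0)-\int v\,d\mu\qquad\text{for all }v.\tag{3.7}$$

Since $\Psi$ is decreasing, $\mu$ is nonnegative.

We first bound its total mass from below. Choose a constant $u>0$ with $\mathbf P[V\ge-u\text{ on }[1,e]]\ge e^{-1/8}$. By (3.7), (3.2) and (3.3a),

$$u\,\mu[1,R]\ge\Psi(-u)-\Psi(0)\ge\tfrac18\log R-C.$$

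Next we show that the mass is spread out. Take a continuous $v_j$ with values in $[0,1]$, equal to one on $[e^j,e^{j+1}]$ and to zero off $[e^{j-1},e^{j+2}]$. By (3.7), Slepian's inequality and scaling,

$$\mu[e^j,e^{j+1}]\le\Psi(0)-\Psi(v_j)\le-\log\mathbf P[V\ge1\text{ on }[1,e^3]]=C.$$

Let $V^*$ be an independent copy of $V$, and put $Y=\int|V^*|\,d\mu$. Then $\mathbf EY\ge c\log R$. Each $V(t)$ is the Wiener integral of a nonnegative function, and $\mathbf EV(t)V(t')\le(t/t')^{1/2}$ for $t\le t'$. Thus the squared Lipschitz constant of $Y$ is at most

$$\iint\mathbf EV(t)V(t')\,d\mu(t)\,d\mu(t')\le C\log R.$$

It follows that $\mathbf Ee^{-\eta Y}\le e^{-c\eta\log R}$ for $0\le\eta\le\eta_0$, where $\eta_0>0$ is absolute. By monotonicity this holds for $0\le\eta\le1$, with a smaller $c$.

Finally, with $\eta^2=(1-\rho)/2$, represent $t^{-3/2}I_1$ and $t^{-3/2}I_2$ as $(1-\eta^2)^{1/2}V\pm\eta V^*$. If both are nonnegative, then $V\ge\eta|V^*|$. Conditioning on $V^*$ and using (3.7), we bound the probability of this by $e^{\Psi(0)}\mathbf Ee^{-\eta Y}$. Now apply (3.3a). ∎

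## 4. Strong consistency

The proofs share one change of scale. Suppose $b>0$, and fix $1<\lambda\le2$ and $\gamma>0$. The $m$th *block* consists of the $N$ with $n\le N<\lambda n$, where $n=\lambda^m$. Only large $m$ are considered. Given $z=z_m\ge1$ with $z^2=O(\log m)$, put

$$\bar\beta=\gamma(\log n)^\theta,\qquad \kappa=\Big(\frac{n\bar\beta^2}{\sigma^2z^2}\Big)^{1/3},\qquad r=\frac{3\bar\beta}\kappa=3\Big(\frac{\sigma^2\bar\beta z^2}n\Big)^{1/3}.$$

For $N$ in the block, let $I_N(t)=(N\kappa^3)^{-1/2}J(N,\kappa t)$. These processes have the joint law of $s^{-1/2}J(s,\cdot)$ at the times $s=N/n$. By (2.3c), a.s.,

$$e_N(\lfloor\kappa t\rfloor)=\frac r{3t}\left(\frac{\beta_{\lfloor\kappa t\rfloor}}{\bar\beta}+\sqrt{\frac nN}\,\frac{I_N(t)}z\right)+o(r),\tag{4.1}$$

uniformly for $N^{1/4}\le\kappa t\le N^{1/2}$. Since $\kappa=N^{1/3+o(1)}$, (2.2) and (2.3b) give

$$\max_{\lfloor\kappa\rfloor\le k\le N^{1/2}}|e_N(k+1)-e_N(k)|=o(1/\kappa)=o(r)\quad\text{a.s.}\tag{4.2}$$

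Both of our lower bounds come from the following lemma.

**(4.3) LEMMA.** *Suppose $b>0$ and $f$ has bias of exact order $\theta$. Take $\lambda=2$ and $\gamma<3^{-\theta}B_\theta$. For $m$ in a set $\mathscr M$, let $R=R(m)\in[1,m^6]$ satisfy $\kappa R\ge\bar\nu_N+1$ throughout the $m$th block. Assume one of the following:*

(a) *$z$ is constant, $R\ge m^3$, and $\sum_{\mathscr M}R^{-1/4}\log^2m=\infty$;*

(b) *$6z^2=\tau\log m$ with $\tau>0$, and $\sum_{\mathscr M}R^{-1/4}m^{-\tau'}=\infty$ for some $\tau'>\tau$.*

*Then $\limsup\Delta_N/r\ge1$ a.s., where $r$ is taken from the block containing $N$.*

PROOF. We treat the case in which $\beta_k$ is ultimately positive; in the other case replace $J$ by $-J$. For $N$ in a block $m\in\mathscr M$, define

$$A_N=\big[(n/N)^{1/2}I_N\ge g_z\text{ on }[0,R]\big].$$

Choose $\alpha\in(\frac14,\frac13)$ with $\gamma<\alpha^\theta B_\theta$. Since $\inf_k|\beta_k|>0$, (2.3a) shows that ultimately $|e_N(k)|\ge cN^{-\alpha}>r$ for all $k\le N^\alpha$. For $N^\alpha\le k\le\kappa R$ we have $\beta_k\ge\bar\beta$, so on $A_N$ formula (4.1) gives $e_N(k)\ge(1-o(1))r$. Hence $\Delta_N\ge(1-o(1))r$ on $A_N$.

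By the Hewitt–Savage law, $\limsup\Delta_N/r$ is a.s. constant. It is therefore enough to show that infinitely many $A_N$ occur with positive probability.

In case (a), retain the sample sizes

$$N=\lceil2^m(1+j/\log^2m)\rceil,\qquad 0\le j\le\tfrac12\log^2m,\quad m\in\mathscr M.$$

In case (b), retain only those with $j=0$. By (3.3b), the probabilities $P_N=\mathbf PA_N$ of the retained events have infinite sum and satisfy $m^{-C}\le P_N\le m^{-c}$.

For $N<N'$, the processes $N^{-1/2}J(N,\cdot)$ and $N'^{-1/2}J(N',\cdot)$ are $\rho$-correlated with $\rho=(N/N')^{1/2}$. Let $m\le m'$ be the blocks of two retained sizes. There are three cases.

*The same block.* This arises only under (a), and then $1-\rho\ge c|j-j'|/\log^2m$. Since $g_z\ge0$ on $[1,R]$, Lemmas (3.6) and (3.3b) give

$$\mathbf P(A_N\cap A_{N'})\le CP_N\exp(-c|j-j'|^{1/2}).$$

*Nearby blocks, $0<m'-m<\log m'$.* Here $\rho\le0.9$, and Nelson's inequality gives

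$$\mathbf P(A_N\cap A_{N'})\le\max(P_N,P_{N'})^{2/1.9}\le(P_N+P_{N'})m^{-c}.$$

Each retained size belongs to $O(\log^3m)$ such pairs.

*Distant blocks, $m'-m\ge\log m'$.* Now $\rho\le C2^{(m-m')/2}$, so $\rho\log(1/(P_NP_{N'}))$ is bounded. Nelson's inequality gives $\mathbf P(A_N\cap A_{N'})\le CP_NP_{N'}$.

Summing over the retained sizes up to any bound, we find

$$\sum_{N,N'}\mathbf P(A_N\cap A_{N'})\le C\sum_NP_N+C\Big(\sum_NP_N\Big)^2.$$

Since $\sum P_N=\infty$, the Kochen–Stone lemma [10] gives $\mathbf P[A_N\text{ i.o.}]>0$. ∎

**(4.4) THEOREM.** *Suppose that (1.1) holds, $f(x)>0$, and $R_N\uparrow\infty$.*

(i) *Let (1.2) hold, and let $B_\theta<\infty$, which is automatic for $\theta=1$. Then, for any random variables $T_N$ with $T_N-f(x)=O(\varepsilon_N)$ a.s.,*

$$\tilde f_{N,\hat\nu_N}(x)-T_N=o(N^{-1/3})\quad\text{a.s.}$$

*In particular, $\Delta_N=o(N^{-1/3})$ a.s. If $\beta_{k+1}-\beta_k=O(1/k)$, both bounds improve to $O(N^{-2/3}\log N)$.*

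(ii) *If (1.2) fails and $f$ has bias of exact order $\theta$, then $\limsup\Delta_N/\varepsilon_N=\infty$ a.s.*

PROOF. The function $\varphi(R)=R^{-1/4}\log^2R$ is ultimately decreasing, so (1.2) is equivalent to $\sum\varphi(R_{2^m})<\infty$. Let $Q_m$ be the median of $m^3$, $R_{2^m}$ and $m^5$.

If $R_{2^m}<m^3$ infinitely often, then $\sum\varphi(R_{2^m})$ and $\sum\varphi(Q_m)$ both diverge, since their terms ultimately decrease and $m\varphi(m^3)\to\infty$. Also, $\sum\varphi(m^5)<\infty$. This yields two conclusions:

- Under (1.2), $Q_m\le R_{2^m}$ ultimately, and $\sum\varphi(Q_m)<\infty$.
- Otherwise $\sum_{\mathscr M}\varphi(Q_{m+1})=\infty$, where $\mathscr M=\{m:R_{2^{m+1}}\le Q_{m+1}\}$.

(i) Take $\lambda=2$, $\gamma>B_\theta$, $z=\max(1,\gamma/\sigma)$ and $R=Q_m$. Then $\kappa R\le\bar\nu_N$, and $r$ has the order of $\varepsilon_N$. Moreover $|\beta_k|\le\bar\beta$ in the range $\lfloor\kappa\rfloor\le k\le\kappa R$.

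Fix an integer $L\ge1$. If $N$ is large and $e_N(k)\ge-Lr$ throughout this range, then (4.1) implies $I_N\ge-10Lzt$ on $[1,R]$. By (3.4) and (3.3a), the latter happens somewhere in the $m$th block with probability at most $C\varphi(Q_m)$. It therefore happens in only finitely many blocks, a.s. The same reasoning applies to $-e_N$.

Thus a.s., for every $L$ and all large $N$, the sequence $e_N(k)$ takes a value below $-Lr$ and a value above $Lr$ within the range. For $L$ large enough, $T_N-b$ lies between these values, and so lies within one step of some $e_N(k)$. Since $\kappa\ge cN^{1/3}$, the steps are $o(N^{-1/3})$ by (4.2). Under the additional hypothesis they are $O(N^{-2/3}\log N)$ by (2.3b). The choice $T_N=b$ gives the assertions about $\Delta_N$.

(ii) Fix $0<\gamma<3^{-\theta}B_\theta$ and a constant $z\ge1$. Put $R=C_zQ_{m+1}$, with $C_z\ge1$ so large that $\kappa R\ge\bar\nu_N+1$ in the blocks $m\in\mathscr M$. Lemma (4.3a) applies. Since $r\ge cz^{2/3}\varepsilon_N$ with $c$ independent of $z$, we obtain $\limsup\Delta_N/\varepsilon_N\ge cz^{2/3}$ a.s. Let $z\to\infty$. ∎

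The promised improvement of Winter's theorem is part (a) of the following.

**(4.5) COROLLARY.** *Let $R_N\uparrow\infty$.*

(a) *Take $\bar\nu_N=R_NN^{1/3}(\log N)^{2/3}$ and the pilot of order 1. If (1.2) holds, then for every $f$ satisfying (1.1),*

$$\tilde f_{N,\hat\nu_N}(x)-f(x)=O\big((\log\log N/N)^{1/3}\big)\quad\text{a.s.}$$

*If (1.2) fails, then for $f=f_1$ in (2.1) and all random $\nu_N\le\bar\nu_N$,*

$$\limsup\,(N/\log N)^{1/3}|\tilde f_{N,\nu_N}(0)-f(0)|=\infty\quad\text{a.s.}$$

(b) *Take $\bar\nu_N=R_NN^{1/3}$ and the pilot of order $q>1$. If (1.2) holds, and $f$ has bounded variation and is positive and Hölder of order $q$ near $x$, then*

$$\tilde f_{N,\hat\nu_N}(x)-f(x)=O\big((\log\log N/N)^{q/(2q+1)}\big)\quad\text{a.s.}$$

*If (1.2) fails, then for $f=f_0$ in (2.1) and all random $\nu_N\le\bar\nu_N$,*

$$\limsup N^{1/3}|\tilde f_{N,\nu_N}(0)-f(0)|=\infty\quad\text{a.s.}$$

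PROOF. When $f(x)>0$, combine (4.4) with (1.4) and the bias estimates of Section 2. There remains the case $f(x)=0$ of (a), in which $\sigma=0$. As seen above, (1.2) forces $R_N\ge c\log^3N$. We may therefore take $t=N^{1/3}\log^2N$ in (2.3c), which gives $\Delta_N=o(N^{-1/3})$ a.s. Now use (1.3) and (1.4). ∎

Below the critical power of the logarithm, extra harmonics improve the constant but not the rate.

**(4.6) THEOREM.** *Suppose that (1.1) holds, $f(x)>0$ and $B_\theta<\infty$. Let $R_N=(\log N)^a$ with $0\le a<4$. Then*

$$\limsup\frac{\Delta_N}{\varepsilon_N(\log\log N)^{1/3}}\le\left[\frac{3^{2-\theta}B_\theta f(x)}{2\pi}\Big(1-\frac a4\Big)\right]^{1/3}\quad\text{a.s.},$$

*with equality if $f$ has bias of exact order $\theta$. For $\theta=1$ and the pilot of order 1, the same statements hold with $|\tilde f_{N,\hat\nu_N}(x)-f(x)|$ in place of $\Delta_N$.*

PROOF. Put $6z^2=\tau\log m$, so that

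$$r^3=\frac{9\sigma^2\gamma\tau}2\cdot\frac{(\log n)^\theta\log m}n,\qquad \log m\sim\log\log N.$$

For the upper bound, take $\gamma>3^{-\theta}B_\theta$, $\tau>1-a/4$ and $R=(\log n)^a$. Ultimately $\kappa R\le\bar\nu_N$. In the range $\lfloor\kappa\rfloor\le k\le\kappa R$ we have $\log k\sim\frac13\log n$, and hence $|\beta_k|\le\bar\beta$.

Suppose $N$ is large and $\Delta_N>\lambda r$. By (4.2), $e_N(k)$ has one sign throughout this range. By (4.1), either $I_N\ge g_z$ on $[1,R]$ or $-I_N\ge g_z$ on $[1,R]$. Apply (3.4) with $u=3z+1$, and then (3.3b). The probability that one of these events occurs in the $m$th block is at most

$$C_\delta z^4(1+\log R)^2R^{-1/4}e^{-(6-\delta)z^2}=m^{-a/4-\tau(1-\delta/6)+o(1)}.$$

This is summable for small $\delta$. The upper limit in the theorem is therefore a.s. at most $\lambda^{4/3}(9\sigma^2\gamma\tau/2)^{1/3}$. Let $\lambda\downarrow1$, $\gamma\downarrow3^{-\theta}B_\theta$ and $\tau\downarrow1-a/4$.

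For the lower bound, take $\lambda=2$, $0<\gamma<3^{-\theta}B_\theta$, $0<\tau<1-a/4$ and $R=m^a\log m$. Lemma (4.3b) applies, with $\mathscr M$ containing all large $m$. Let $\gamma$ and $\tau$ increase to their bounds.

The last assertion follows from (1.3) and (1.4). ∎

For comparison, suppose that $f(x)>0$ and $f$ has bias of exact order $\theta$. Then no *nonrandom* sequence $\nu_N=o(N)$ does better than the constant in (4.6) for $a=0$. If $\nu_N$ is ultimately under the ceiling for every $a>0$, this follows from the theorem. Otherwise, for some $a>0$, the estimator has standard deviation at least $c\varepsilon_N(\log N)^{a/2}$ along a subsequence, on which it is asymptotically normal by Lyapunov's theorem. The normalized error then tends to infinity in probability along that subsequence, so its upper limit is a.s. infinite.

## 5. The estimator $f_N^\#$

Now let $f$ be any density on $\mathbf R$ satisfying (1.1). Winter's second estimator uses a single period of the kernel:

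$$f^\#_{N,\nu}(x)=\frac1N\sum_{i=1}^NK_\nu(x-X_i)\,1_{[-\pi,\pi]}(x-X_i).$$

Translate so that $x=0$. Then $f^\#_{N,k-1}(0)=(Nk)^{-1}\sum_{i\le N}G_k(X_i)$ a.s., with the function $G_k$ of Section 2, which was defined to vanish off $\mathbf T$.

The bias formulas and Lemma (2.3) used only this representation, the identity $\int G_k=k$, condition (1.1) and the integrability of $f$. They did not require $\mathbf T$ to carry all the mass. Neither does (1.4), and Section 4 depends on the sample only through these results and the Hewitt–Savage law. Hence Theorems (4.4) and (4.6) and Corollary (4.5) hold for $f^\#_{N,\nu}$, with the same series, ceilings and constants, whatever the support of $f$.

## REFERENCES

[1] ARCONES, M. A. (1997). The law of the iterated logarithm for a triangular array of empirical processes. *Electron. J. Probab.* **2**, no. 5, 1–39.

[2] BOGACHEV, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence.

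[3] DEHEUVELS, P. and MASON, D. M. (1994). Functional laws of the iterated logarithm for local empirical processes indexed by sets. *Ann. Probab.* **22** 1619–1661.

[4] DEVROYE, L. and LUGOSI, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II* 405–424. Birkhäuser, Boston.

[5] FUKUSHIMA, M. (1984). Basic properties of Brownian motion and a capacity on the Wiener space. *J. Math. Soc. Japan* **36** 161–176.

[6] GOLDMAN, M. (1971). On the first passage of the integrated Wiener process. *Ann. Math. Statist.* **42** 2150–2155.

[7] HALL, P. (1981). Laws of the iterated logarithm for nonparametric density estimators. *Z. Wahrsch. Verw. Gebiete* **56** 47–61.

[8] HAZELTON, M. L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statist. Probab. Lett.* **38** 305–309.

[9] KLAR, B., MILOŠEVIĆ, B. and OBRADOVIĆ, M. (2024). Nonparametric estimation on the circle based on Fejér polynomials. arXiv:2411.19138.

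[10] KOCHEN, S. and STONE, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8** 248–251.

[11] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[12] LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

[13] NELSON, E. (1973). The free Markoff field. *J. Functional Analysis* **12** 211–227.

[14] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[15] SAIN, S. R. and SCOTT, D. W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* **29** 441–460.

[16] SINAI, YA. G. (1992). Distribution of some functionals of the integral of a random walk. *Theoret. and Math. Phys.* **90** 219–241.

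[17] SLEPIAN, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* **41** 463–501.

[18] WINTER, B. B. (1975). Rate of strong consistency of two nonparametric density estimators. *Ann. Statist.* **3** 759–766.
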